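# A CONVERSE CONVERGENCE ANALYSIS OF NEWTON-LIKE METHODS WITHOUT INVERSES FOR POLYNOMIAL OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider finitely many polynomial equations in noncommuting unknowns, posed either in all Banach algebras or in all algebras of matrices. Suppose that on some ball, uniformly in the algebra, a residual $\delta$ guarantees a solution in the same algebra at distance $o(1/\log(1/\delta))$. We prove that on every smaller ball this distance is $O(\delta)$. Moreover, one Newton-like method without inverses, given by a power series, converges quadratically from points of small residual in all these algebras. If the right-hand side is arbitrary, distance $o(1)$ suffices. We also prove that, near a scalar point, a stationary iteration given by a finite rational formula can have a superlinearly attracting fixed point in every matrix size only if that point is a rational function of the data.

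**AMS Subject Classification:** 65J15, 65F45, 47J25, 39B82, 46L52

**Key Words:** Newton-like method, Banach algebra, approximate inverse, error bound, semilocal convergence, local convergence

## 1. Introduction

Let $F$ be a differentiable operator between Banach spaces. A solution of

$$F(x)=0 \tag{1.1}$$

can be sought, without solving any linear equation, by the iteration

$$x_{n+1}=x_n-G(x_n)F(x_n). \tag{1.2}$$

Argyros [2], extending a theorem of Jerome [12], proved that (1.2) converges with order $1+p$ from points of small residual, provided that $F'$ is $p$-Hölder continuous and

$$\|G(x)\|\le c,\qquad \|F'(x)G(x)-I\|\le b\|F(x)\|^q\quad(q\ge p). \tag{1.3}$$

There the operator $G$ is taken as given. But the method is free of inverses only if $G$ can be formed without them. The classical examples are Schulz's iteration $x\mapsto x-x(ax-1)$ for the equation $ax=1$ [18], and the iteration $x\mapsto x-(2x-1)(x^2-x)$ for idempotents. Each is one formula, made of sums and products, that works for operators and for matrices of every size. Which other equations have such a method?

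We study this question for polynomial equations in noncommuting variables, and prove converses to both the semilocal and the local convergence theory.

In Section 2 we show that *an error bound which is uniform in the algebra forces the method to exist*, with $G$ a convergent power series. For equations with an arbitrary right-hand side, any bound tending to zero with the residual yields (1.3) with $q=1$. For general systems, which may be overdetermined and have nonisolated solutions, the bound $o(1/\log(1/\delta))$ yields a quadratically convergent method. Nothing is assumed about the invertibility of $F'$. This gives necessary and sufficient conditions, which we make explicit for the equations of group representations.

In Section 3 we ask when a finite formula can replace the series. For a locally unique solution near a scalar point, this happens only if the solution is a rational function of the data. Schulz's iteration already computes all such functions. The restriction persists if auxiliary variables, finite memory and matrix inversions are allowed.

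Earlier results mostly run in the other direction. The vanishing of a cohomology group supplies a correction step and hence an error bound; see Johnson [13] and De Chiffre, Glebsky, Lubotzky and Thom [7]. For groups, García Morales and Glebsky [9] showed that the existence of a residual-reducing step is equivalent to a *linear* error bound. Here the linear bound is a conclusion, and so is a formula for the step. The closest algebraic result is due to Cuntz and Quillen [6]: a polynomial $G$ with $F-F'GF$ in the square of the ideal $(F)$ exists exactly when the quotient by $(F)$ is quasi-free. Stability of polynomial relations in $C^*$-algebras and in the rank metric is treated in [14] and [4].

## 2. Converse Semilocal Analysis of Method (1.2)

Let $F=(F_1,\dots,F_m)$ be complex polynomials in noncommuting variables $z=(x,a)$. Here $x$ is a $g$-tuple of unknowns, and $a$ is a finite, possibly empty, tuple of data. The data stay fixed in (1.2), and $F'$ is the derivative with respect to $x$. Tuples carry the maximum norm. We say that $F$ has a *free right-hand side* if $a=(a',a'')$ and $F(x,a)=\tilde F(x,a')-a''$.

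Throughout, $\mathcal C$ is one of two classes:

- all unital complex Banach algebras;
- all unital subalgebras of $M_n(\mathbb C)$, for all $n\ge1$, with the spectral norm.

Define

$$\omega_R(\delta)=\sup\ \inf\{\|x^*-x\| : x^*\in\mathcal A^g,\ F(x^*,a)=0\}, \tag{2.1}$$

where the supremum is over all $\mathcal A\in\mathcal C$ and all tuples $z=(x,a)$ in $\mathcal A$ with $\|z\|\le R$ and $\|F(z)\|\le\delta$. We put $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

We call $G$ *inverse-free on the radius $r$* if $G=\sum_{k\ge0}G_k$, where:

- each component of $G_k(z)y$ is a linear combination of products $u(z)y_jv(z)$, with words $u,v$ of total length $k$ and coefficients independent of $\mathcal A$;
- for some $C$ and $\vartheta<1$, we have $\|G_k(z)\|\le C\vartheta^k$ whenever $\mathcal A\in\mathcal C$ and $\|z\|\le r$.

If the sum is finite, $G$ is *polynomial*.

**Theorem 2.1.** *Let $0<r<R$. There is $\kappa>0$, depending only on $F,r,R$, with the following property. Assume that for one $\delta\in(0,\frac12]$ either*

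$$\omega_R(\delta)<\frac{\kappa}{\log(1/\delta)}, \tag{2.2}$$

*or*

$$F\text{ has a free right-hand side and }\ \omega_R(\delta)<\kappa. \tag{2.3}$$

*Then there are an inverse-free $G$ on the radius $r$ and constants $b,c$ such that, for all $\mathcal A\in\mathcal C$ and $\|z\|\le r$,*

$$\|G(z)\|\le c,\qquad \|[F'(z)G(z)-I]F(z)\|\le b\|F(z)\|^2. \tag{2.4}$$

*Moreover,*

$$\omega_r(t)\le ct\qquad(0\le t<\delta). \tag{2.5}$$

*If $F$ has a free right-hand side, then also*

$$\|F'(z)G(z)-I\|\le b\|F(z)\|. \tag{2.6}$$

For matrices we need the realization theorem of Agler and McCarthy [1]; see also Ball, Marx and Vinnikov [3].

**(R)** Let $\Delta$ be a $J\times J$ matrix of noncommutative polynomials. Suppose that the set $\Omega$ of matrix tuples $z$, of all sizes, with $\|\Delta(z)\|<1$ is nonempty. Let $f$ assign to each $z\in\Omega$ a matrix of the same size with $\|f(z)\|\le1$. Suppose that $Vz=z'V$ implies $Vf(z)=f(z')V$. Then there are a Hilbert space $\mathcal K$ and a contraction $\begin{pmatrix}A&B\\C&D\end{pmatrix}$ on $\mathbb C\oplus\mathcal K^J$ such that

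$$f(z)=A+B\Delta(z)\,(I-D\Delta(z))^{-1}C\qquad(z\in\Omega).$$

Here $A,B,C,D$ are tensored with the identity matrix, and $\Delta(z)$ with $I_{\mathcal K}$.

*Proof of Theorem 2.1.* Put $\varepsilon=\kappa/\log(1/\delta)$ under (2.2), and $\varepsilon=\kappa$ under (2.3). Then $\omega_R(\delta)<\varepsilon\le2\kappa$.

Let $\sigma=(R-r)/10$. In any $\mathcal A\in\mathcal C$, let $B_j$ be the ball $\|z\|<r+j\sigma$, and let $S=\{z:F(z)=0\}$. Let $M\ge1$ bound $\|F\|$ on $B_{10}$ in all algebras. We take $\kappa$ so small that $4\varepsilon\le\min\{\sigma,1\}$, and shall decrease it further. A correction $v\in\mathcal A^g$ is identified with $(v,0)$, so adding it does not change the data.

Consider a map defined, in every $\mathcal A\in\mathcal C$, on a product of open balls centered at zero. Call it *free* if on each product of smaller balls it is a limit of polynomials, uniformly in the point and in $\mathcal A$. Free maps are holomorphic. Uniform limits of free maps are free. So is a composition of free maps in which the inner map takes its values in a product of smaller balls.

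**Step 1: one correction for all algebras.** We construct a free map $h(z,y)$ on $\|z\|<R$, $\|y\|<\delta$, with values in $\mathcal A^g$, such that $\|h\|\le\varepsilon$ and

$$z+h(z,F(z))\in S\qquad\text{whenever } z\in B_{10},\ \|F(z)\|<\delta. \tag{2.7}$$

If no such $z$ exists in any algebra, take $h=0$. Otherwise we treat the two classes in turn.

*Banach algebras.* Let $\mathcal L$ be the algebra of noncommutative series in $z,y$ with the weighted $\ell^1$ norm, in which each letter of $z$ has weight $R$ and each letter of $y$ has weight $\delta$. Divide $\mathcal L$ by the closed ideal generated by the $y_j-F_j(z)$. In the quotient, $\|z\|\le R$ and $\|F(z)\|\le\delta$. Hence a correction of norm less than $\varepsilon$ produces a solution there. Lift it to $h\in\mathcal L^g$ of norm less than $\varepsilon$. Evaluation at any point $(z,F(z))$ as in (2.7) factors through the quotient, so (2.7) holds.

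*Matrix algebras.* Put $\Delta(z,y)=\operatorname{diag}(z/R,\,y/\delta)$, and let $\Omega$ be the set of matrix tuples with $\|\Delta(z,F(z))\|<1$. For $z\in\Omega$, the set

$$K_z=\{v:\|v\|\le\varepsilon,\ F(z+v)=0\}$$

is compact. Given finitely many points of $\Omega$, apply (2.1) in the algebra generated by their direct sum. This gives one tuple of polynomials whose value at each of these points $z$ lies in $K_z$.

By Tychonoff's theorem, these polynomials have a pointwise cluster point $\bar h$, with $\bar h(z)\in K_z$ for all $z\in\Omega$. Like the polynomials, $\bar h$ respects the relations $Vz=z'V$. Apply (R) to each component of $\bar h/\varepsilon$, and replace $\Delta(z,F(z))$ by $\Delta(z,y)$ in the resulting formula. The formula has norm at most one at every strict contraction, and its Neumann series shows that it is free. Multiplying by $\varepsilon$ gives $h$.

**Step 2: the drift.** The correction $h$ may move a point that is already a solution. Put

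$$\varphi(z)=z+h(z,0).$$

By (2.7), $\varphi(S\cap B_{10})\subseteq S$. By Cauchy's estimate, $h(\cdot,0)$ has Lipschitz constant $\varepsilon/\sigma\le\frac14$ on $B_9$. The iteration $\psi_0(z)=z$, $\psi_{n+1}(z)=z-h(\psi_n(z),0)$ therefore converges to a free map $\psi$ on $B_8$. It fixes the data and satisfies

$$\|\psi(z)-z\|\le\varepsilon,\qquad \varphi\psi=\mathrm{id}\ \text{ on }B_8,\qquad \psi\varphi=\mathrm{id}\ \text{ on }B_7.$$

The main point is that the drift can be undone without leaving the solution set:

$$\psi(S\cap B_3)\subseteq S. \tag{2.8}$$

Assume first (2.3), and let $s=(x,a',a'')\in S\cap B_3$. The map $\gamma(\xi)=(\xi,a',\tilde F(\xi,a'))$ takes values in $S$. On $\|\xi\|\le R$ it has a Lipschitz constant depending only on $F$ and $R$. For small $\kappa$, it sends the ball $\|\xi-x\|\le\varepsilon$ into $B_4$, and $\xi\mapsto x-h(\gamma(\xi),0)$ is a contraction of this ball.

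At the fixed point $\xi$, the solution $\varphi(\gamma(\xi))$ has the same components $x,a'$ as $s$. These determine a solution, so $\varphi(\gamma(\xi))=s$. Thus $\psi(s)=\gamma(\xi)\in S$.

Steps 3 and 4 prove (2.8) under (2.2).

**Step 3: backward orbits have exponentially small residuals.** Put $f=F\circ\psi^2$ on $B_7$, where powers of maps denote iterates. For a holomorphic map $u$, write $Du=u-u\circ\varphi$. If $\|u\|\le K$ on a ball of radius $t\le R$, Cauchy's estimate gives $\|Du\|\le K/5$ on the ball of radius $t-6\varepsilon$. With $k=\lfloor\sigma/(6\varepsilon)\rfloor$, it follows that $\|D^kf\|\le5^{-k}M$ on $B_6$. Hence

$$e=D^kf+k\,(D^kf)\circ\varphi$$

is holomorphic on $B_5$, and there

$$\|e\|\le\eta:=2^{-k}M\le2M\,\delta^{\,\sigma\log2/(6\kappa)}. \tag{2.9}$$

By decreasing $\kappa$ we can make $\eta/\delta^3$ as small as we wish, simultaneously for all $\delta\le\frac12$.

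Let $s\in S\cap B_5$. For $2\le j\le k+1$ we have $\varphi^j(s)\in B_6$ and $f(\varphi^j(s))=F(\varphi^{j-2}(s))=0$. The binomial formula for $D^k$ gives

$$D^kf(s)=f(s)-kf(\varphi(s)),\qquad D^kf(\varphi(s))=f(\varphi(s)).$$

Therefore

$$f=e\quad\text{on }S\cap B_5. \tag{2.10}$$

**Step 4: backward orbits consist of solutions.** For $z\in B_5$ and $\|y\|<\delta$, put

$$H(z,y)=\varphi\big(\psi^2(z)+h(\psi^2(z),y)\big).$$

Then $H(z,0)=z$ and $\|H(z,y)-z\|\le4\varepsilon\le1$. Schwarz's lemma gives $\|H(z,y)-z\|\le\|y\|/\delta$. So $\chi(z)=H(z,e(z))-z$ is bounded by $\eta/\delta$ on all of $B_5$. For small $\kappa$, its Lipschitz constant on $B_4$ is at most $\eta/(\delta\sigma)\le\frac14$.

Fix $s\in S\cap B_3$, and let $U\subseteq B_4$ be the open ball about $s$ of radius $\lambda=\sigma\delta/(2M)$. The map $f$ has Lipschitz constant $M/\sigma$ on $B_6$. By (2.10), $\|f\|<\eta+\delta/2\le\delta$ on $U$. Thus

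$$\tau(z)=H(z,f(z))$$

is holomorphic on $U$. It has three properties:

- (a) $\tau(z)\in S$ and $\psi(\tau(z))\in S$ for all $z\in U$, by (2.7);
- (b) $\tau=\mathrm{id}+\chi$ on $S\cap U$, by (2.10);
- (c) $\|\tau''\|\le16/\lambda^2$ within distance $\lambda/2$ of $s$, since $\|\tau-\mathrm{id}\|\le1$ on $U$.

We solve $\tau(z)=s$ by the iteration

$$z_0=s,\qquad v_n=s-\tau(z_n),\qquad z_{n+1}=z_n+v_n.$$

We claim that $\|v_n\|\le2^{-n}\eta/\delta$. For $n=0$ this follows from (b). Suppose that it holds up to $n$, and put $u_n=\tau(z_n)\in S$. The points $z_n$, $z_n+v_n$, $u_n$ and $u_n+v_n=s$ lie within $2\eta/\delta<\lambda/2$ of $s$. Also $\|z_n-u_n\|\le3\eta/\delta$. Using (b) at $s$ and $u_n$, we obtain

$$v_{n+1}=[\tau(u_n+v_n)-\tau(u_n)]-[\tau(z_n+v_n)-\tau(z_n)]-[\chi(s)-\chi(u_n)].$$

By (c) and (2.9), for small $\kappa$,

$$\|v_{n+1}\|\le\Big(\frac{48\eta}{\lambda^2\delta}+\frac14\Big)\|v_n\|\le\frac12\|v_n\|.$$

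This proves the claim. Hence $z_n$ converges to a point $z\in U$ with $\tau(z)=s$. By (a), $\psi(s)\in S$, which is (2.8).

**Step 5: construction of $G$.** For $z\in B_2$ and $\|y\|<\delta$, define the free map

$$P(z,y)=\psi(z+h(z,y)).$$

It fixes the data, and $\|P(z,y)-z\|\le2\varepsilon$. By (2.7) and (2.8),

$$P(z,0)=z,\qquad P(z,F(z))\in S\quad\text{if }\|F(z)\|<\delta. \tag{2.11}$$

Put $G(z)=-\partial_yP(z,0)$ and $c=2\varepsilon/\delta$. Schwarz's lemma gives

$$\|P(z,y)-z\|\le c\|y\|,\qquad\|G(z)\|\le c,\qquad\|P(z,y)-z+G(z)y\|\le\frac{2c}{\delta}\|y\|^2. \tag{2.12}$$

The first inequality proves (2.5).

The part of $P$ of degree $k$ in $z$ and degree one in $y$ is given by a Cauchy integral. It is therefore a uniform limit of polynomials of the same degrees. These form a finite-dimensional space, so this part is itself such a polynomial, say $-G_k(z)y$. Cauchy's estimate gives $\|G_k(z)\|\le c\,(r/(r+2\sigma))^k$ for $\|z\|\le r$. Thus $G$ is inverse-free.

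If $z\in B_2$ and $\|F(z)\|<\delta$, then Taylor's formula, (2.11) and (2.12) give

$$0=F\big(P(z,F(z))\big)=F(z)-F'(z)G(z)F(z)+O(\|F(z)\|^2),$$

uniformly in $\mathcal A$. For $\|F(z)\|\ge\delta$, estimate (2.4) holds after increasing $b$. So (2.4) holds throughout $B_2$.

Finally, let the right-hand side be free. At a point $s\in S\cap B_1$, replace $a''$ by $a''-ty$, so that the residual is $ty$. Dividing (2.4) by $t$ and letting $t\to0$ gives $F'(s)G(s)=I$. Every $z$ with $\|z\|\le r$ and $\|F(z)\|<\sigma$ is at distance $\|F(z)\|$ from such an $s$. Since $F'G$ is uniformly Lipschitz on $B_1$, (2.6) follows for these $z$. For the others it holds after increasing $b$. □

**Corollary 2.2.** *Let $0<R\le\infty$. The following statements, each required for every $r<R$, are equivalent. All constants are independent of $\mathcal A\in\mathcal C$.*

1. *$\liminf_{\delta\to0}\omega_r(\delta)\log(1/\delta)=0$.*
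2. *$\omega_r(\delta)=O(\delta)$ as $\delta\to0$.*
3. *There are $b,c,q>0$ and, in each $\mathcal A$, linear operators $G(z)$ of any kind, such that $\|G(z)\|\le c$ and $\|[F'(z)G(z)-I]F(z)\|\le b\|F(z)\|^{1+q}$ for $\|z\|\le r$.*
4. *There are $\delta_0,d>0$ and a $G$, inverse-free on a radius larger than $r$, with the following property. Whenever $\|(x_0,a)\|\le r$ and $\|F(x_0,a)\|\le\delta_0$, method (1.2) converges to a solution $x^*$, and*
$$\|x_n-x^*\|\le d\|F(x_n,a)\|,\qquad\|F(x_{n+1},a)\|\le d\|F(x_n,a)\|^2.$$
5. *For every $\theta\in(0,1)$, statement 4 holds with a polynomial $G$ and with its last estimate replaced by $\|F(x_{n+1},a)\|\le\theta\|F(x_n,a)\|$.*

*If $F$ has a free right-hand side, they are also equivalent to $\lim_{\delta\to0}\omega_r(\delta)=0$ for every $r<R$.*

*Proof.* We use the residual estimate of [2], [12]. Let $r<r'<R$ and $0\le\theta'<\theta<1$. Suppose that on the radius $r'$ we have $\|G\|\le c$ and

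$$\|(F'G-I)F\|\le(\theta'+b\|F\|^q)\|F\|.$$

Put $t_n=\|F(x_n,a)\|$, and let $L$ bound $\|F''\|$ on that ball. While the iterates remain there,

$$\|x_{n+1}-x_n\|\le ct_n,\qquad t_{n+1}\le(\theta'+bt_n^q+Lc^2t_n)\,t_n.$$

For small $t_0$, induction shows that $t_{n+1}\le\theta t_n$ and that the total displacement is less than $r'-r$. The iterates then converge to a solution, with $\|x_n-x^*\|\le ct_n/(1-\theta)$.

Hence 3 implies 2. Clearly 4 and 5 each imply 2, and 2 implies both 1 and $\omega_r(\delta)\to0$.

Conversely, assume 1, or assume that the right-hand side is free and $\omega_r(\delta)\to0$ for every $r<R$. Apply Theorem 2.1 to radii $r'<r''<R$. This gives 3, and the estimate above with $\theta'=0$, $q=1$ gives 4. Truncating the series for $G$ gives the same estimate with $\theta'=\theta/2$, and so 5. □

**Remark 2.3.** (a) Theorem 2.1 exhibits a gap. Either the error bound is linear on every ball of radius less than $R$, or $\omega_R(\delta)\ge\kappa/\log(1/\delta)$ for some $\kappa>0$ and all $\delta\le\frac12$. In particular, a uniform Hölder error bound with any positive exponent improves to exponent one on smaller balls.

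(b) An iteration made of sums and products never leaves the closed algebra generated by its input. This is why subalgebras occur in $\mathcal C$, and they cannot be omitted. If a matrix satisfies $\|x^2\|\le\delta$, let $E$ project orthogonally onto the span of its right singular vectors with singular values at least $\sqrt\delta$. Then $\|x(I-E)\|$ and $\|Ex\|$ are at most $\sqrt\delta$. So $(I-E)xE$ has square zero and lies within $2\sqrt\delta$ of $x$. Yet scalars show that $x^2=0$ has no linear error bound.

(c) We do not know whether the logarithm in (2.2) can be removed for general systems.

(d) No uniqueness is asserted. The uniqueness statement in [2] needs an approximate left inverse as well, as the example $F(\xi_1,\xi_2)=\xi_1$ shows.

(e) Universal approximate solutions, as in Step 1, are a standard device for $C^*$-algebras [14]. Exponentially small differences along the orbits of a near-identity map, as in Step 3, are familiar from averaging theory [10].

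We next decide the alternative in Remark 2.3(a) for a large family of systems. Let a group $\Gamma$ have generators $s_1,\dots,s_g$, closed under inversion, and finitely many defining relations $\rho_j=1$. We write these as words without inverses, and include the relations that pair each generator with its inverse. The solutions of $F_j(x)=\rho_j(x)-1=0$ are the representations of $\Gamma$.

**Theorem 2.4.** *Let $\mathcal C$ be the class of Banach algebras, and let $F$ be this system. If $\Gamma$ has a free subgroup of finite index, then one polynomial $G$ satisfies (2.4) on every ball, with constants depending on the ball. Otherwise, for every $R>1$ there is $\kappa>0$ such that $\omega_R(\delta)\ge\kappa/\log(1/\delta)$ for all $\delta\in(0,\frac12]$.*

*Proof.* Let $\mathcal I$ be the ideal generated by $F$ in the free algebra $\mathbb C\langle x\rangle$. The preimage of $\Gamma$ in $\mathbb C\langle x\rangle/\mathcal I^2$ is an extension of $\Gamma$ by the complex vector space $\mathcal I/\mathcal I^2$. If $\Gamma$ has a free subgroup of finite index, then $H^2(\Gamma,\mathcal I/\mathcal I^2)=0$ by transfer, so the extension splits.

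A splitting sends the tuple of generators to $x-G(x)F(x)$ for some polynomial $G$. The components of $F(x-GF)$, and hence those of $F-F'GF$, lie in $\mathcal I^2$. This gives (2.4).

Conversely, suppose that the lower bound fails for some $R>1$. Then Theorem 2.1 applies with some $r\in(1,R)$, and we have the map $P$ of (2.11).

Let $V=\ell^1(\Gamma\times\{1,\dots,g\})$ be the $\ell^1$ space of edges of the Cayley graph. Let $e_i$ be the edge from $1$ to $s_i$, and let $\partial:V\to\ell^1(\Gamma)$ be the boundary map. The matrices $\begin{pmatrix}u&v\\0&\mu\end{pmatrix}$ with $u\in\ell^1(\Gamma)$, $v\in V$ and $\mu\in\mathbb C$ form a Banach algebra under the norm $\max\{\|u\|,|\mu|\}+\|v\|$. For small $t>0$, let $x$ have components $\begin{pmatrix}s_i&te_i\\0&1\end{pmatrix}$.

The matrices with zero diagonal and $\partial v=0$ form a closed ideal containing the components of $F(x)$. Since $P$ is free and $P(x,0)=x$, the solution $P(x,F(x))$ agrees with $x$ modulo this ideal. The upper right corner of the resulting representation, divided by $t$, is a map $\beta:\Gamma\to V$ with

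$$\beta(\gamma\gamma')=\beta(\gamma)+\gamma\beta(\gamma'),\qquad\partial\beta(\gamma)=\gamma-1.$$

Let $|\cdot|$ be the word length. Pairing the second identity with the bounded $1$-Lipschitz function $\min\{|\cdot|,|\gamma|\}$ gives

$$\|\beta(\gamma)\|\ge|\gamma|. \tag{2.13}$$

Suppose that $\Gamma$ has a finitely generated one-ended subgroup $\Lambda$. Let $\beta_0:\Gamma\to\ell^1(\Gamma)$ be the real or imaginary part of one of the $g$ components of $\beta$. The function $u(y)=\beta_0(y^{-1})(1)$ satisfies $\beta_0(\gamma)=\gamma u-u$. With $E_t=\{u>t\}$, the coarea formula gives

$$\|\beta_0(\gamma)\|=\int_{\mathbb R}\#(\gamma E_t\triangle E_t)\,dt.$$

The integrand is at most $|\gamma|\,n(t)$, where $n(t)=\sum_i\#(s_iE_t\triangle E_t)$ is integrable.

Fix $t$ with $n(t)<\infty$. Since $\Lambda$ has one end, $E_t$ meets each coset $\Lambda y$ in a finite or cofinite set. Since $\Lambda$ is finitely generated, the intersection is empty or the whole coset for all but finitely many cosets. So $E_t$ differs from a $\Lambda$-invariant set by a finite set, and $\#(\gamma E_t\triangle E_t)$ is bounded for $\gamma\in\Lambda$. Dominated convergence gives $\|\beta(\gamma)\|/|\gamma|\to0$ as $\gamma\to\infty$ in $\Lambda$, contrary to (2.13).

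By Dunwoody's theorem [8], a finitely presented group is the fundamental group of a finite graph of groups with finite edge groups and finitely generated vertex groups having at most one end. We have shown that the vertex groups are finite. Hence $\Gamma$ has a free subgroup of finite index. □

**Remark 2.5.** Having a free subgroup of finite index is a Markov property, so it is undecidable [16]. Thus no algorithm decides, from integer polynomials $F$, whether the conditions of Corollary 2.2 hold for Banach algebras with $R=\infty$.

## 3. Converse Local Analysis of Method (1.2)

Corollary 2.2 gives quadratic convergence with a series, and linear convergence of any prescribed ratio with a polynomial. We now ask for superlinear convergence with a finite formula. Consider any stationary iteration

$$w_{k+1}=T(w_k,a). \tag{3.1}$$

The state $w$ is an $\ell$-tuple of matrices. It may contain the unknowns, earlier iterates and auxiliary variables. The components of $T$ are fixed expressions, built from $w$, $a$ and complex constants by finitely many sums, products and inversions.

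Suppose that $T$ is defined at a scalar point $(w^0,a^0)$, that $T(w^0,a^0)=w^0$, and that $I-\partial_wT(w^0,a^0)$ is invertible. The implicit function theorem gives a convergent noncommutative power series $w^*(a)$ in $a-a^0$. In every size $n$, it is the unique fixed point near $w^0I_n$ for data near $a^0I_n$.

**Theorem 3.1.** *Assume that, for every $n$ and all data $a$ close enough to $a^0I_n$, there is a neighborhood $U$ of $w^*(a)$ on which all iterates of (3.1) are defined and*

$$\lim_{k\to\infty}\ \sup_{w_0\in U}\|w_k-w^*(a)\|^{1/k}=0. \tag{3.2}$$

*No uniformity in $n$ or $a$ is required. Then every component of $w^*$ is rational. That is, it has the form*

$$u\,L(a)^{-1}v,\qquad L(a)=I-\sum_jM_j\otimes(a_j-a_j^0), \tag{3.3}$$

*with a constant row $u$, column $v$ and square matrices $M_j$.*

*Conversely, every function (3.3) is a component of the fixed point of a polynomial iteration (3.1) that converges locally quadratically.*

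*Proof.* We may take $a^0=0$. Adding unused data if necessary, we may assume that there are at least two data variables.

Consider formal series $\sum c_{\alpha,\beta}\,a^\alpha\otimes a^\beta$, indexed by pairs of words. We multiply them as one composes the maps $H\mapsto a^\alpha Ha^\beta$. Let $\mathcal E$ be the subring of finite sums of products $f\otimes f'$ of two series. Every element of $\mathcal E$ has a coefficient matrix $(c_{\alpha,\beta})$ of finite rank.

For $f=\sum c_\alpha a^\alpha$, put $\partial_jf=\sum c_{\alpha j\beta}\,a^\alpha\otimes a^\beta$, where $\alpha j\beta$ denotes concatenation. Then

$$\partial_j(ff')=(1\otimes f')\partial_jf+(f\otimes1)\partial_jf',\qquad\partial_j(f^{-1})=-(f^{-1}\otimes f^{-1})\partial_jf.$$

Apply these rules to $w^*=T(w^*,a)$. Since $T$ is a finite expression,

$$\partial_jw^*=N\,\partial_jw^*+K_j,\qquad N\in M_\ell(\mathcal E),\quad K_j\in\mathcal E^\ell. \tag{3.4}$$

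We shall show that

$$N^\ell=0. \tag{3.5}$$

By (3.2) and Cauchy's estimate for the $k$-th iterate, $\partial_wT(w^*(a),a)$ has spectral radius zero. Take data $a\oplus a'$, with small blocks of sizes $n$ and $n+1$. The restriction of this derivative to the upper right blocks is $N(a,a')$, obtained from $N$ by substituting $a$ on the left and $a'$ on the right. Thus $N(a,a')$ is nilpotent for all small $a,a'$. What we need is an index of nilpotency independent of $n$.

Let $\mathcal R_n$ be the algebra generated by generic $n\times n$ matrices, one for each data variable. We use three standard facts (see [17]):

- $\mathcal R_n$ is a domain, and its ring of central fractions is a division algebra $D_n$ of degree $n$ over its center $Z_n$ (Amitsur);
- a tensor product of central division algebras of coprime degrees over a field is a division algebra;
- a domain satisfying a polynomial identity embeds in a division ring.

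Also, the tensor product over $\mathbb C$ of a domain with a commutative domain is a domain. Indeed, the commutative factor may be taken finitely generated. By the Nullstellensatz, it can then be specialized to $\mathbb C$ so that two given nonzero tensors remain nonzero.

Consequently $D_n$ and $D_{n+1}^{\mathrm{op}}$ remain division algebras when their centers are extended to the fraction field of $Z_n\otimes_{\mathbb C}Z_{n+1}$. Their degrees are coprime, so $\mathcal R_n\otimes_{\mathbb C}\mathcal R_{n+1}^{\mathrm{op}}$ is a domain. Its completion with respect to total degree is also a domain, as one sees from the terms of lowest degree. This completion consists of matrices over a commutative ring. So it satisfies a polynomial identity and embeds in a division ring.

The Taylor series of $N(a,a')$ is therefore a nilpotent $\ell\times\ell$ matrix over a division ring. Hence $N(a,a')^\ell=0$ for every $n$. Words of length less than $n$ in generic $n\times n$ matrices are linearly independent, and (3.5) follows.

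By (3.4) and (3.5),

$$\partial_jw^*=(I+N+\dots+N^{\ell-1})K_j\in\mathcal E^\ell.$$

Let $\sum c_\alpha a^\alpha$ be a component of $w^*$. Each matrix $(c_{\alpha j\beta})_{\alpha,\beta}$ has finite rank. These finitely many matrices contain all columns but one of the Hankel matrix $(c_{\alpha\beta})_{\alpha,\beta}$, which therefore has finite rank. By the theorem of Schützenberger and Fliess [5], a series has a Hankel matrix of finite rank if and only if it has the form (3.3).

For the converse, take the state $(Y,x)$ and the step

$$Y^+=Y(2I-L(a)Y),\qquad x^+=uY^+v.$$

Since $I-L(a)Y^+=(I-L(a)Y)^2$, it converges locally quadratically to $(L(a)^{-1},\,uL(a)^{-1}v)$. □

**Remark 3.2.** (a) Suppose that $m=g$ and that $F'$ is invertible at a scalar solution. Let $G$ be a finite formula, defined at that point, which satisfies (1.3) nearby in each matrix size with some $q>0$. Then $F'G=I$, and hence $GF'=I$, at the nearby solutions. So $T=x-GF$ satisfies (3.2), and the solution must be rational in the data.

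(b) The principal root of $x^k=a$ near $a=1$, with $k\ge2$, is not rational even for scalars. Hence no iteration (3.1) computes it with property (3.2) in all sizes. The failure of the simplified Newton iteration for the square root to damp noncommuting errors is classical [11]. Theorem 3.1 shows that no fixed rational formula restores superlinear damping of all errors.

(c) The equation $x-a_1xa_2=a_3$ has a linear error bound on every ball of radius less than one. Its solution $\sum_k a_1^ka_3a_2^k$ has a Hankel matrix containing an infinite identity matrix, so it is not rational. Thus the series in Theorem 2.1 cannot in general be replaced by a polynomial.

(d) Coupled square root iterations and doubling algorithms [11], [15] do converge quadratically. There the data enter through the starting value, and an error in the state can change the limit, so (3.2) fails.

## References

[1] J. Agler, J.E. McCarthy, Global holomorphic functions in several noncommuting variables, *Canad. J. Math.*, **67** (2015), 241-285.

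[2] I.K. Argyros, A convergence analysis of a Newton-like method without inverses, *Int. J. Pure Appl. Math.*, **30** (2006), 143-149.

[3] J.A. Ball, G. Marx, V. Vinnikov, Interpolation and transfer-function realization for the noncommutative Schur-Agler class, *Oper. Theory Adv. Appl.*, **262** (2018), 23-116.

[4] T. Bauer, G. Blachar, B. Greenfeld, Rank-stability of polynomial equations, arXiv:2401.04676 (2024).

[5] J. Berstel, C. Reutenauer, *Noncommutative Rational Series with Applications*, Cambridge University Press, Cambridge (2011).

[6] J. Cuntz, D. Quillen, Algebra extensions and nonsingularity, *J. Amer. Math. Soc.*, **8** (1995), 251-289.

[7] M. De Chiffre, L. Glebsky, A. Lubotzky, A. Thom, Stability, cohomology vanishing, and nonapproximable groups, *Forum Math. Sigma*, **8** (2020), e18.

[8] M.J. Dunwoody, The accessibility of finitely presented groups, *Invent. Math.*, **81** (1985), 449-457.

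[9] M.A. García Morales, L. Glebsky, Property of defect diminishing and stability, *Int. Electron. J. Algebra*, **31** (2022), 49-54.

[10] V. Gelfreich, A. Vieiro, Interpolating vector fields for near identity maps and averaging, *Nonlinearity*, **31** (2018), 4263-4289.

[11] N.J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia (2008).

[12] J.W. Jerome, Approximate Newton methods and homotopy for stationary operator equations, *Constr. Approx.*, **1** (1985), 271-285.

[13] B.E. Johnson, Approximately multiplicative maps between Banach algebras, *J. London Math. Soc.*, **37** (1988), 294-316.

[14] T.A. Loring, *Lifting Solutions to Perturbing Problems in C\*-Algebras*, Amer. Math. Soc., Providence, RI (1997).

[15] F. Poloni, Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction, arXiv:2005.08903 (2020).

[16] M.O. Rabin, Recursive unsolvability of group theoretic problems, *Ann. of Math.*, **67** (1958), 172-194.

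[17] L.H. Rowen, *Polynomial Identities in Ring Theory*, Academic Press, New York (1980).

[18] G. Schulz, Iterative Berechnung der reziproken Matrix, *Z. Angew. Math. Mech.*, **13** (1933), 57-59.
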